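# Mildly Context Sensitive Grammars in the Parameter Space of the Inverse Logistic Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tabor (2000) used the two inverses of the logistic map $rx(1-x)$ as the push moves of a dynamical automaton, and asked what grammar belongs to each value of $r$. I study the language of legal push sequences for $2<r\le4$. If this language is context free, tree adjoining, or anywhere in Weir's control hierarchy, then it is regular. The collapse fails for multiple context free grammars of dimension two. The parameters with non-regular languages of this kind are dense among all parameters with non-regular languages. Moreover, every computable binary sequence can be read, by a finite-state transducer, from the kneading sequence of such a parameter. Density also holds for well-nested grammars of dimension four. The proofs rest on a study of the lexicographically greatest infinite word that a grammar can approach.

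## 1. Introduction

Tabor (2000) proposes comparing formal languages by their locations in the parameter space of a dynamical automaton. In his main example, the language $\mathtt l^n\mathtt r^{\lceil qn\rceil}$ is context free when $q$ is rational and not otherwise. He informally calls the remaining cases mildly context sensitive, and asks whether complexity classes always correspond to natural classes of parameters. He also builds a stack from the inverses of the logistic map at $r=4$, leaving open which grammars go with other values of $r$.

This paper takes up both questions for the logistic family, where the language is the set of contents that the stack can hold. Mild context sensitivity has two standard formalizations: tree adjoining grammars, and the more powerful multiple context free grammars (MCFGs). They give very different answers.

Tree adjoining grammars reach only the parameters that finite automata already reach, namely those with a finite or eventually periodic kneading sequence. MCFGs of dimension two reach parameters whose kneading sequences record arbitrary computations.

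The reason is that a kneading sequence is a lexicographic maximum. A grammar cannot test whether two independently generated counters are equal. But an MCFG can be arranged so that every mismatch makes the generated word smaller. The maximum then performs all the tests.

### 1.1. Overview

Section 2 reviews earlier work. Section 3 defines the automaton and gives the collapse to regular languages. Section 4 encodes computations in the maxima of grammars. Section 5 places these grammars in the parameter space. The proofs are in the Appendix.

## 2. Examples of Earlier Results

### 2.1. Example: Crutchfield and Young (1990)

Crutchfield and Young found an indexed language at the onset of chaos. Later work considered the language of finite itineraries of a general unimodal map. It is regular exactly when the kneading sequence is eventually periodic (Wang and Xie, 1994; Xie, 1996). Xie conjectured that it is never context free without being regular, and Wang, Yang, and Xie (1999) proved special cases. Johnson (1999) proved the corresponding statement for $\beta$-shifts.

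### 2.2. Example: Boasson and Nivat (1980)

Boasson and Nivat studied the infinite words approached by a context free language. Berstel and Boasson (1997) showed that the lexicographically extreme words of each length in such a language form a context free language. Lemma 1 below adapts the methods of the first paper to Weir's hierarchy. It implies Xie's conjecture. I know of no published proof of that conjecture, but the context free case follows quickly from these older results.

### 2.3. Example: Kanazawa et al. (2014)

These authors refuted the strong pumping lemma for MCFGs, using a grammar that measures the outer branches of a binary tree and prints their lengths. Kanazawa (2019) refuted Ogden's lemma using chains of crossing counters. Section 4 borrows both devices. What it adds is the use of lexicographic maximization to copy a counter.

### 2.4. Example: Rojas and Yampolsky (2026)

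Rojas and Yampolsky obtain Turing complete logistic maps by writing a computation into the kneading sequence, in a block code after a fixed prefix. I use codes of the same kind. The difficulty here is to do this while the entire language of the map has a mildly context sensitive grammar. I know of no earlier logistic language shown to be multiple context free and non-regular.

## 3. The general case

Let $f_r(x)=rx(1-x)$ with $2<r\le4$. For $0\le x<r/4$, put

$$w_0(x)=\tfrac12\Big(1-\sqrt{1-4x/r}\Big),\qquad w_1(x)=\tfrac12\Big(1+\sqrt{1-4x/r}\Big).$$

**Def. 1.** The *inverse logistic automaton* has space $[0,1]$ and start state $1/2$. In the compartment $[0,r/4)$, the input $s\in\{0,1\}$ invokes $w_s$. No input is allowed elsewhere. The final region is $[0,r/4)$. The accepted language is $L_r$, and its reversal $A_r$ is the set of *addresses*.

At $r=4$ this is the stack of Tabor's Example 3.2, and every word is accepted.

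**Def. 2.** For finite or infinite words over an ordered alphabet, $x\prec y$ means that they differ at some position and that $x$ has the smaller letter at the first such position. For the alphabet $0<C<1$ only, the order of the letters is reversed when the common prefix contains an odd number of 1s. I write $x\preceq y$ for "$x\prec y$ or $x=y$."

The relation $\prec$ is transitive, and it persists when either word is extended.

The *itinerary* $I(x)$ records $0$, $C$, or $1$ as each of $x,f_r(x),\dots$ is below, at, or above $1/2$. It stops at the first $C$. The *kneading sequence* is $K(r)=I(r/4)$. Finite kneading sequences will be counted as eventually periodic. I use three standard facts.

**(K1)** If $I(x)\prec I(y)$, then $x<y$. A finite itinerary belongs to at most one point.

**(K2)** If an infinite binary sequence $K$ begins with 1, and every proper shift of $K$ is $\prec K$, then $K=K(r)$ for some $r\in(2,4]$.

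**(K3)** $K(r)$ is nondecreasing in $r$, and it is eventually periodic for a dense set of $r$.

For (K1), (K2), and monotonicity, see Collet and Eckmann (1980) and Milnor and Thurston (1988). Density is due to Graczyk and Świątek (1997) and Lyubich (1997).

A word $\sigma=\sigma_1\cdots\sigma_n$ is an address exactly when $\sigma C$ is the itinerary of a point of $[0,r/4)$. By (K1) and induction on $n$,

$$\sigma\in A_r\iff \sigma_j\cdots\sigma_nC\prec K(r)\quad\text{for all }1\le j\le n.\tag{1}$$

**Def. 3** (Weir, 1992). Let $\mathcal W_1$ be the context free languages. Take a context free grammar with one distinguished symbol, possibly $\varepsilon$, on each right side. A *spine* of a derivation tree starts at the root or at an undistinguished nonterminal, and follows distinguished children to a leaf. Keep only the trees in which the productions along every spine spell a word of a given control language. The languages obtained with control languages in $\mathcal W_k$ form $\mathcal W_{k+1}$.

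The class $\mathcal W_2$ consists of the tree adjoining languages. Each $\mathcal W_k$ is a full AFL, meaning that it is closed under rational transductions, union, concatenation, and star (Weir, 1992). Reversing right sides shows that it is closed under reversal.

**Def. 4.** The *adherence* $\operatorname{Adh}L$ is the set of infinite words all of whose prefixes are prefixes of words in $L$. Call $L$ *pumpable* if every $\alpha\in\operatorname{Adh}L$ can be written $uv\beta$, with $v\ne\varepsilon$ and $uv^i\beta\in\operatorname{Adh}L$ for all $i\ge0$.

**Lemma 1.** Every language in $\bigcup_k\mathcal W_k$ is pumpable. If it is infinite, the greatest member of its adherence in the ordinary lexicographic order is eventually periodic.

Proof: See Appendix.

**Theorem 1.** For $2<r\le4$, the following are equivalent:

(i) $K(r)$ is eventually periodic.

(ii) $L_r$ is regular.

(iii) $L_r\in\mathcal W_k$ for some $k$.

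Proof: See Appendix.

## 4. Implementation of Programs in a Grammar

An MCFG derives tuples of words. A rule such as

$$A(x_1y_1x_2,\ y_2)\leftarrow B(x_1,x_2),\ D(y_1,y_2)$$

builds a tuple from previously derived tuples, using each component at most once. The *dimension* of the grammar is its largest tuple size. The grammar is *well-nested* if its rules keep the components of each tuple in order and never interleave two tuples in the pattern $x\ldots y\ldots x'\ldots y'$. The well-nested grammars of dimension two generate exactly the tree adjoining languages.

In each dimension, the languages of MCFGs and those of well-nested MCFGs form full AFLs, by effective constructions (Seki et al., 1991; Seki and Kato, 2008). They are closed under reversal and have decidable membership. Rules that discard a component can be removed by introducing copies of nonterminals that omit it.

From now on, $\Gamma$ is the alphabet $a<b<c<d<e$.

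**Def. 5.** A language $L$ *approaches* an infinite word $\omega$ if $\omega\in\operatorname{Adh}L$ and every word of $L$ is either a prefix of $\omega$ or $\prec\omega$.

In this case $\omega$ is the greatest member of $\operatorname{Adh}L$.

**Def. 6.** A *program* has finitely many states, a start state $q_0$, a modulus $m$, and an output $o(q)\in\{c,d,e\}$ for each state. For each $q$ and $0\le j<m$, it has one instruction $(q,j)\mapsto(q',\rho)$, where $\rho>0$ and both $\rho m$ and $\rho j$ are integers.

Its run $(q_t,n_t)$ starts at $(q_0,1)$. The instruction for $(q_t,\ n_t\bmod m)$ gives $q_{t+1}=q'$ and $n_{t+1}=\rho n_t$. The outputs $c,d,e$ print nothing, 0, and 1, respectively.

Storing counters as exponents of primes turns any counter machine into a program (Minsky, 1967). Thus every computable binary sequence is printed by some program. Multiplying every $\rho$ by an unused prime ensures that $n_t\to\infty$.

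Define

$$p_0=\varepsilon,\qquad p_{n+1}=p_n\,a^nb\,p_n\,a^nc.$$

The *trace* of a program is the infinite word $\prod_{t\ge0}p_{n_t}a^{n_t}o(q_t)$.

**Lemma 2.** From any program one can construct an MCFG of dimension two whose language approaches its trace.

Proof: See Appendix.

### 4.1. Example: Copying a counter

Suppose a derivation holds a counter $a^k$. It chooses any $n$, prints $p_na^kc$, and keeps $a^n$ as its new counter. For $k=1$, the choices $n=0,1,2$ print

$$ac,\qquad bc\,ac,\qquad bc\,ab\,bc\,ac\,ac.$$

The middle word is greatest. In general the best choice is $n=k$, so the spent counter is restored.

A semilinear formalism cannot generate just the exponentially long words $p_n$. However, their recursion needs only this same copying operation. The grammar can therefore guess at every level, with each wrong guess making its output smaller.

The next lemma shows that prohibiting interleaved tuples does not restore periodicity.

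**Lemma 3.** There is a well-nested MCFG of dimension four over $\Gamma$ whose language approaches a word that is not eventually periodic.

Proof: See Appendix.

## 5. Parameter space maps

It remains to pass from a grammar that approaches one sequence to a grammar for all of $L_r$.

**Def. 7.** A *kneading code* consists of a binary word $u$ and a morphism $h$ sending the letters of $\Gamma$ to binary words of equal length, such that:

(i) $x\prec y$ implies $uh(x)\prec uh(y)$.

(ii) Some prefix $P$ of $u$, beginning with 1, has the property that every proper shift of $uh(\omega)$ is $\prec P$, for every infinite word $\omega$ over $\Gamma$.

**Lemma 4.** Let $(u,h)$ be a kneading code, and let $L$ approach $\omega$. Then $uh(\omega)=K(r)$ for some $r\in(2,4]$. Moreover, $L_r$ is obtained from $L$ by full AFL operations and reversal, in a way that depends only on the code.

**Lemma 5.** Suppose $K(r_0)$ is not eventually periodic, and let $Q$ be a nonempty prefix of it. Then there is a kneading code in which $u$ begins with $Q$.

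Proofs: See Appendix.

### 5.1. Example: An explicit code

Take $u=10001$, and let $h$ send $a,b,c,d,e$ to

$$0110\prec0101\prec1111\prec1010\prec1001.$$

All six words contain an even number of 1s, which gives (i). No sequence $h(\omega)$ contains $000$. Hence every proper shift of $uh(\omega)$ begins with $0$, $11$, $101$, or $1001$. This gives (ii) with $P=1000$.

### 5.2. The distribution of the grammars

**Theorem 2.** Let $r_0\in(2,4]$ be a parameter for which $L_{r_0}$ is not regular, and let $\delta>0$.

(i) There is a deterministic finite-state transducer with the following property. For every computable binary sequence $s$, some $r$ with $|r-r_0|<\delta$ has a non-regular language $L_r$ generated by an MCFG of dimension two, and the transducer maps $K(r)$ to $s$.

(ii) Some $r$ with $|r-r_0|<\delta$ has a non-regular language $L_r$ generated by a well-nested MCFG of dimension four.

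The restriction to computable sequences is necessary: if $L_r$ has an MCFG of any dimension, then $K(r)$ is computable.

**Corollary.** Given an MCFG of dimension two that is promised to generate $L_r$ for some $r$, it is undecidable whether $L_r$ is regular.

Proofs: See Appendix.

For a tree adjoining grammar with the same promise, Theorem 1 says that the answer is always yes.

## 6. Conclusions

In the inverse logistic family, every level of Weir's hierarchy corresponds to the same simple class of parameters. This cannot be extended to MCFGs, even in dimension two. There, the infinite binary sequences that finite-state transducers extract from kneading sequences are exactly the computable ones.

### 6.1. Avenues worth exploring

*Dimension three.* Well-nested grammars give only regular logistic languages in dimension two, and give non-regular ones in dimension four. I have not settled dimension three.

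*Pop moves.* The language $L_r$ describes what the stack can hold. Recording arbitrary interleavings of pushes and pops gives another family of languages, to which Theorem 2 does not directly apply.

## Appendix

### Proof of Lemma 1

Regular languages are pumpable, because a finite automaton reading an infinite word repeats a state.

*Step 1: Substitution.* Let $\theta$ assign to each letter $X$ of a finite alphabet a nonempty language without $\varepsilon$. Then

$$\operatorname{Adh}\theta(R)=\theta(\operatorname{Adh}R)\ \cup\ \bigcup_{yX}\theta(y)\operatorname{Adh}\theta(X),\tag{2}$$

where $yX$ ranges over the nonempty prefixes of words in $R$.

The inclusion from right to left is immediate. For the converse, take words of $\theta(R)$ converging to $\alpha$, each factored along a word of $R$. Pass to a subsequence on which the first letter of the word in $R$ is fixed, and the first factor is either fixed or has length tending to infinity. If it is fixed, repeat with the second factor, and so on. If some factor grows, $\alpha$ belongs to the second term of (2). Otherwise it belongs to the first.

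A pump in a member of $\operatorname{Adh}R$ gives a pump in each of its images under $\theta$. Hence $\theta(R)$ is pumpable whenever $R$ and all the $\theta(X)$ are. When $R$ is regular, we may also allow $\theta(X)$ to be empty or to contain $\varepsilon$, since discarding words or optionally deleting letters keeps $R$ regular. In particular, finite unions preserve pumpability.

*Step 2: Recursion.* Consider a context free grammar with finitely many nonterminals, in which $A$ has a possibly infinite set $R_A$ of right sides. Suppose that every image of every $R_A$ under a rational transduction is pumpable. I claim that the generated language is pumpable.

The usual removal of empty productions and unproductive nonterminals changes each $R_A$ by a rational transduction. So we may assume that no $R_A$ contains $\varepsilon$, and that each symbol $X$ generates a nonempty language $\theta(X)$.

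Put $Q_{B,X}=\{y:Xy\in R_B\}$. Following the leftmost branch of a derivation gives $\theta(A)=\theta(R'_A)$, where

$$R'_A=\bigcup X_n\,Q_{X_{n-1},X_n}\cdots Q_{X_0,X_1}.$$

The union is over sequences with $X_0=A$ in which only $X_n$ is a terminal. This language results from substituting pumpable languages into a regular language, so it is pumpable. All its words begin with a terminal.

Let $\alpha\in\operatorname{Adh}\theta(A)$, and apply (2) to $R'_A$. If $\alpha\in\theta(\operatorname{Adh}R'_A)$, it has a pump. Otherwise $\alpha=x\beta$, where for some nonterminal $B$,

$$\beta\in\operatorname{Adh}\theta(B),\qquad x\operatorname{Adh}\theta(B)\subseteq\operatorname{Adh}\theta(A).$$

Here $x\ne\varepsilon$, because the words of $R'_A$ begin with terminals.

Repeat the argument with $\beta$ and $B$. If the first case ever occurs, the inclusions carry its pump back to $\alpha$. If not, some nonterminal $B$ repeats. Then $\alpha=uv\beta$ with $v\ne\varepsilon$, $\beta\in\operatorname{Adh}\theta(B)$, and

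$$u\operatorname{Adh}\theta(B)\subseteq\operatorname{Adh}\theta(A),\qquad v\operatorname{Adh}\theta(B)\subseteq\operatorname{Adh}\theta(B).$$

This is again a pump.

*Step 3: Control.* Step 2 with finite sets $R_A$ covers $\mathcal W_1$. Assume the claim for $\mathcal W_k$, and consider a grammar controlled by $\Lambda\in\mathcal W_k$.

Collapse each spine into one production. Its right side lists the material to the left of the spine from top to bottom, then the leaf, then the material to the right from bottom to top. Thus each $R_A$ is a rational transduction of $\{z\#z^R:z\in\Lambda\}$, where $z^R$ is the reversal of $z$. By Step 2, it suffices to show that every rational transduction of this last language is pumpable.

Split the transducer at the transition that reads $\#$. The image becomes a finite union of languages

$$D=\{y_1y_2:\ z\in\Lambda,\ y_1\in\tau_1(z),\ y_2\in\tau_2(z^R)\},$$

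with $\tau_1,\tau_2$ rational. Take words $y_1y_2$ converging to $\alpha\in\operatorname{Adh}D$.

If the lengths of the $y_1$ are unbounded, then $\alpha\in\operatorname{Adh}D_1\subseteq\operatorname{Adh}D$, where

$$D_1=\tau_1\big(\Lambda\cap(\operatorname{dom}\tau_2)^R\big).$$

Otherwise $y_1$ equals a fixed $y$ along a subsequence. Then $\alpha\in y\operatorname{Adh}D_2\subseteq\operatorname{Adh}D$, where

$$D_2=\tau_2\big((\Lambda\cap\tau_1^{-1}(y))^R\big).$$

Both $D_1$ and $D_2$ belong to $\mathcal W_k$, so $\alpha$ has a pump.

*Step 4: The maximum.* The adherence of an infinite language is nonempty and compact, so it has a greatest member. Write this member as $uv\beta$, as in Def. 4. From $u\beta\preceq uv\beta$ we get $\beta\preceq v\beta$. From $uvv\beta\preceq uv\beta$ we get $v\beta\preceq\beta$. Hence $\beta=v\beta=vvv\cdots$. ∎

### Proof of Theorem 1

Write $K=K(r)$. Under (i), a finite automaton can test whether $\sigma C\prec K$. By (1), $A_r$ is regular, which gives (ii). Clearly (ii) implies (iii).

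Suppose that (i) fails. I first show that $A_r$ approaches $K$. By (1), each address is a prefix of $K$ or is $\prec K$.

Let $x_n$ be the largest $x\in[0,r/4)$ such that $f_r^j(x)=1/2$ for some $0\le j\le n$. There are finitely many such points, and $1/2$ is one of them. All points of $(x_n,r/4]$ share their first $n+1$ symbols with $K$. Thus, whenever $x_{n+1}>x_n$, the prefix of $K$ of length $n+1$ is an address.

This happens infinitely often. Otherwise $x_n$ is eventually a constant $x$, and every point of $(x,r/4]$ has itinerary $K$. Choose $j$ with $f_r^j(x)=1/2$. By continuity, $f_r^{j+1}$ sends points slightly to the right of $x$ into $(x,r/4]$. Then $K$ equals its own $(j+1)$st shift, a contradiction. So $A_r$ approaches $K$.

Now recode binary words by

$$\phi(s_1s_2\cdots)=t_1t_2\cdots,\qquad t_j=s_1+\cdots+s_j\pmod2.$$

This finite-state bijection carries $\prec$ to the ordinary lexicographic order. Therefore $\phi(K)$ is the greatest member of $\operatorname{Adh}\phi(A_r)$. If (iii) held, Lemma 1 would make $\phi(K)$, and hence $K$, eventually periodic. ∎

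The last paragraph also applies to the language of all factors of sequences whose shifts are $\preceq K$, since that language approaches $K$ by definition. This gives Xie's conjecture.

### Proof of Lemma 2

Each word $p_na^nb$ is a prefix of $p_{n+1}$. Let $\pi$ be the limit of the $p_n$.

*Selection.* Suppose that $y=p_n$ or $y\prec\pi$. For every $k\ge0$ and every letter $o>b$,

$$(y,n)=(p_k,k)\quad\text{or}\quad ya^ko\prec p_ka^ko.\tag{3}$$

There are three cases to check.

- If $y=p_n$ with $n<k$, then $ya^k$ begins with $p_na^{n+1}$, whereas $p_k$ begins with $p_na^nb$.
- If $y=p_n$ with $n>k$, then $y$ begins with $p_ka^kb$, and $b<o$.
- If $y\prec\pi$, then either $y\prec p_ka^k$, or $y$ begins with $p_ka^k$ followed by a letter at most $b$.

This proves (3).

*Guessing the words $p_n$.* Let $\mathcal G$ and $\mathcal F$ be the least sets with $(\varepsilon,0)\in\mathcal G$ and $(b,0)\in\mathcal F$ such that, whenever $(x,k)\in\mathcal F$ and $(y,n)\in\mathcal G$,

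$$(xya^kc,\ n+1)\in\mathcal G,\qquad(xya^kca^{k+1}b,\ n+1)\in\mathcal F.$$

By induction, $(p_n,n)\in\mathcal G$ and $(p_na^nb,n)\in\mathcal F$ for all $n$. I claim that every other pair in either set has first component $\prec\pi$.

Consider one application of the closure rule, assuming the claim for its premises. If $x\prec\pi$, both new words are $\prec\pi$. Otherwise $x=p_ka^kb$. By (3), either $xya^kc\prec p_{k+1}$, or $(y,n)=(p_k,k)$. In the first case both new words are $\prec\pi$. In the second, the new pairs are $(p_{k+1},k+1)$ and $(p_{k+1}a^{k+1}b,k+1)$. This proves the claim.

*The grammar.* Put $\iota_1(y)=ay$ and $\iota_2(y)=aya$. In Table 1, $i\in\{1,2\}$, and $\mu$ ranges over the integers $\rho m$ arising from the program. Rule 6 is included for each instruction $(q,j)\mapsto(q',\rho)$. The start symbol is $S$.

**Table 1: A grammar of dimension two.**

| | Rule |
|---|---|
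| 1 | $G_1(\varepsilon,\varepsilon)$; $G_2(\varepsilon,c)$; $F_1(b,\varepsilon)$; $F_2(b,c)$; $H_{\mu,0}(\varepsilon,\varepsilon)$; $T_{q_0}(\varepsilon,a)$ |
| 2 | $G_i(x_1y_1x_2c,\ \iota_i(y_2))\leftarrow F_1(x_1,x_2),\ G_i(y_1,y_2)$ |
| 3 | $F_i(x_1y_1x_2ab,\ \iota_i(y_2))\leftarrow F_2(x_1,x_2),\ G_i(y_1,y_2)$ |
| 4 | $H_{\mu,j+1}(x_1y_1x_2c,\ y_2)\leftarrow F_1(x_1,x_2),\ H_{\mu,j}(y_1,y_2)$, for $j<m-1$ |
| 5 | $H_{\mu,0}(x_1y_1x_2c,\ y_2a^\mu)\leftarrow F_1(x_1,x_2),\ H_{\mu,m-1}(y_1,y_2)$ |
| 6 | $T_{q'}(x_1y_1x_2\,o(q),\ y_2a^{\rho j})\leftarrow T_q(x_1,x_2),\ H_{\rho m,j}(y_1,y_2)$ |
| 7 | $S(x_1)\leftarrow T_q(x_1,x_2)$ |

Simultaneous induction on the definitions identifies the derived pairs exactly:

- $G_1$ and $G_2$ derive $(y,a^n)$ and $(y,a^nca^n)$, respectively, for $(y,n)\in\mathcal G$.
- $F_1$ and $F_2$ do the same for $(y,n)\in\mathcal F$.
- $H_{\mu,j}$ derives $(y,a^{\mu\lfloor n/m\rfloor})$ for $(y,n)\in\mathcal G$ with $n\equiv j\pmod m$.

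Let $\omega$ be the trace, and let $\omega_t$ be the product of its first $t$ blocks. I claim that any pair derived by $T_q$ either has first component $\prec\omega$, or equals $(\omega_t,a^{n_t})$ for some $t$ with $q=q_t$.

This holds for the initial pair, and rule 6 preserves the first alternative. Suppose rule 6 is applied to $(\omega_t,a^{n_t})$ with $q=q_t$, together with a pair arising from $(y,n)\in\mathcal G$. By (3), the new first component is $\prec\omega_{t+1}$ unless $(y,n)=(p_{n_t},n_t)$.

In that remaining case, $j=n_t\bmod m$, so the rule uses the correct instruction. Its first component is $\omega_{t+1}$, and the exponent in its second is

$$\rho m\lfloor n_t/m\rfloor+\rho j=\rho n_t=n_{t+1}.$$

This proves the claim. The correct choice is always available, so every $\omega_t$ is generated. Hence the language approaches $\omega$. ∎

### Proof of Lemma 3

Put $m_k=ad^ked^kb$ and $t_{k,i}=ad^ked^ic$. Starting from $z_0=\varepsilon$, define

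$$u_k=z_km_k,\qquad D_k=u_k^k\,z_kt_{k,k},\qquad z_{k+1}=u_kD_k.$$

The limit $\omega$ of the $z_k$ contains every $m_k$, so it is not eventually periodic.

**Table 2: A well-nested grammar of dimension four, with start symbol $V$.**

| | Rule |
|---|---|
| 1 | $T(aeb,\varepsilon)$; $Z(\varepsilon)$ |
| 2 | $W(x_1,\ zax_2e,\ e,\ \varepsilon)\leftarrow T(x_1,x_2),\ Z(z)$ |
| 3 | $W(x_1v,\ x_2d,\ dx_3d,\ x_4d)\leftarrow W(x_1,x_2,x_3,x_4),\ V(v)$ |
| 4 | $Z(x_1x_2c)\leftarrow W(x_1,x_2,x_3,x_4)$ |
| 5 | $T(x_1x_2cadx_3db,\ x_4d)\leftarrow W(x_1,x_2,x_3,x_4)$ |
| 6 | $V(x_1)\leftarrow T(x_1,x_2)$ |

The grammar is well-nested, since components stay in order and each rule with two premises has one of dimension one.

Start from $T(x,d^k)$, apply rule 2, and then apply rule 3 exactly $i$ times. Rules 4 and 5 give $Z(xX)$ and $T(xXm_{i+1},d^{i+1})$, where

$$X=v_1\cdots v_i\,z\,t_{k,i}.$$

Choosing $x=u_k$, $i=k$, $z=z_k$, and all $v_j=u_k$ shows inductively that every $z_k$ and every $(u_k,d^k)$ is derived.

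I claim that every other word of $Z$, and the first component of every other pair of $T$, is $\prec\omega$. Argue by induction on derivations. Only the case $x=u_k$, with counter $d^k$, needs attention. It suffices to show that $X\prec D_k$, unless $i=k$ and $X=D_k$.

Call a word *$k$-low* if it is $\prec\omega$ or begins with $z_{k+1}$. Since $m_k\prec t_{k,k}$, we have $u_k^{k+1}\prec D_k$. Also $u_k^{k+1}$ is a prefix of $z_{k+1}$. Consequently,

$$Y\text{ is }k\text{-low}\implies Y\prec D_k\implies u_kY\prec\omega.\tag{4}$$

Suppose that $Y$ is $k$-low or begins with $z_k$, and that $v\ne u_k$ is one of the words $v_j$. Then $vY$ is $k$-low. This is immediate if $v\prec\omega$, or if $v=u_l$ with $l>k$. If $v=u_l$ with $l<k$, then $Y$ is $l$-low and (4) applies. By (4), prefixing $u_k$ also preserves being $k$-low.

Next, $zt_{k,i}$ is $k$-low unless $z=z_k$ and $i\ge k$. This is immediate if $z\prec\omega$, or if $z=z_l$ with $l>k$. Otherwise compare it with the prefix $z_lm_l$ of $\omega$, where $z=z_l$. For $l<k$, use $d<e$. For $l=k$ and $i<k$, use $c<d$.

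It follows that $X$ is $k$-low unless $z=z_k$, $i\ge k$, and every $v_j=u_k$. In that case, if $i>k$, then $X$ begins with $u_k^{k+1}\prec D_k$. If $i=k$, then $X=D_k$. This proves the claim, so the language of $V$ approaches $\omega$. ∎

### Proof of Lemma 4

Put $K=uh(\omega)$. By Def. 7(ii) and (K2), $K=K(r)$ for some $r$. By Def. 7(i), $uh(L)$ approaches $K$. Hence

$$\mathrm{Cut}=\{w\in\{0,C,1\}^*:w\prec K\}=\{w:w\prec w'\text{ for some }w'\in uh(L)\}.$$

The last expression is a rational transduction of $L$. So are the languages of binary words

$$B=\{z:zP\in\mathrm{Cut}\},\qquad B'=\{z:zC\in\mathrm{Cut}\}.$$

Given a binary word $\sigma$, insert $\#$ before every position at which an occurrence of $P$ begins. Overlapping occurrences are included. At an unmarked position, the condition in (1) is decided by at most the next $|P|$ symbols of $\sigma C$. The correctly marked words that satisfy all these conditions form a regular language $R$, which depends only on $P$.

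Let $z$ be the segment between two successive marks. The suffix of $\sigma C$ at the first mark begins with $zP$. This is not a prefix of $K$, because $z\ne\varepsilon$ and $P$ occurs in $K$ only at the start. So the condition in (1) at that mark is exactly $z\in B$. At the last mark, the condition is that the remaining segment belong to $B'$.

Thus $A_r$ is obtained by erasing the marks from

$$R\cap\Big(\{0,1\}^*\ \cup\ \{0,1\}^*(\#B)^*\#B'\Big).$$

Reversal gives $L_r$. ∎

### Proof of Lemma 5

Put $K_0=K(r_0)$ and $n=|Q|$. By (K1), every shift of $K_0$ is $\preceq K_0$. Hence every factor of length $n$ is $\preceq Q$.

Since $K_0$ is not eventually periodic, there is a word $R$ of length $n$ such that both $R0$ and $R1$ occur infinitely often. Choose $g$ beginning with 0 and $g'$ beginning with 1 so that $Rg$ and $Rg'$ occur in $K_0$ and each contains $R$ exactly twice, as a prefix and as a suffix. Let $y$ be a prefix of $K_0$ ending in $R$.

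Let $Y$ be the set of all shifts of sequences in $y\{g,g'\}^\infty$. It is a finite union of compact sets $s\{g,g'\}^\infty$, where $s$ is a suffix of $y$, $g$, or $g'$. Every factor of length $n$ in a member of $Y$ occurs in $y$, $Rg$, or $Rg'$, and is therefore $\preceq Q$. Since $y$ begins with $Q$, the greatest member $\kappa$ of $Y$ begins with $Q$.

Consider

$$E=\{g^{2i}(g')^2g^{8-2i}:0\le i\le4\},$$

and define $E'$ by exchanging $g$ and $g'$. Each set consists of five distinct words of equal length, each with an even number of 1s.

In any shift of a sequence in $E^\infty$, the limiting proportion of occurrences of $R$ that are followed by 0 is $4/5$. For $E'$, it is $1/5$. These two compact sets of shifts are therefore disjoint, and one of them omits $\kappa$. Call the corresponding five-word set $E$.

By compactness, some prefix $P$ of $\kappa$, with $|P|\ge n$, occurs in no sequence of $E^\infty$. Choose a prefix $y'$ of $\kappa$ that begins with $P$ and satisfies $y'\{g,g'\}^\infty\subseteq Y$. Fix $\eta\in E$. Let $u$ be the suffix of $y'\eta^{|P|}$ that starts at the last occurrence of $P$ in this word.

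For any $\xi\in E^\infty$, every occurrence of $P$ in $y'\eta^{|P|}\xi$ starts within $y'$, and so ends before $\xi$. Thus $P$ occurs in $u\xi$ only at the start. Each proper shift of $u\xi$ belongs to $Y$, so it is $\preceq\kappa$. It does not begin with $P$, so it is $\prec P$. This gives Def. 7(ii).

Finally, assign the words of $E$ to the letters of $\Gamma$ so that $uh(a)\prec\cdots\prec uh(e)$. Their equal lengths and even parities give Def. 7(i). ∎

### Proof of Theorem 2

By Theorem 1, $K(r_0)$ is not eventually periodic. In particular, $r_0<4$. By (K3), there are parameters $r_-<r_0<r_+$ within $\delta$ of $r_0$ whose kneading sequences are eventually periodic. Choose a prefix $Q$ of $K(r_0)$ long enough that

$$K(r_-)\prec Q\prec K(r_+).$$

By monotonicity, any parameter whose kneading sequence begins with $Q$ lies between $r_-$ and $r_+$. Take a kneading code $(u,h)$ for $Q$ from Lemma 5.

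For (i), choose a program that prints $s$ and has $n_t\to\infty$. Its trace $\omega$ has arbitrarily long finite runs of $a$, so it is not eventually periodic. Lemmas 2 and 4 give a parameter with $K(r)=uh(\omega)$ and an MCFG of dimension two for $L_r$.

Since $h$ is injective and has constant length, $K(r)$ is not eventually periodic. By Theorem 1, $L_r$ is not regular. The required transducer skips $u$ and reads successive code blocks. It prints 0 on $h(d)$, prints 1 on $h(e)$, and otherwise prints nothing.

Part (ii) follows in the same way from Lemmas 3 and 4.

Finally, suppose $L_r$ has an MCFG. If $K(r)$ is eventually periodic, it is computable. Otherwise $A_r$ approaches $K(r)$, by the proof of Theorem 1. The first $n$ symbols of $K(r)$ then form the greatest length-$n$ prefix of an address. The set of prefixes of addresses has an MCFG, so it is decidable, and this greatest word can be computed. ∎

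### Proof of the Corollary

Given a Turing machine, construct a program that simulates it and multiplies its register by an unused prime at every step of the simulation. If the machine halts, the program stays in one state with $\rho=1$. Its trace is eventually periodic exactly when the machine halts.

Lemmas 2 and 4, with the code of Example 5.1, effectively produce an MCFG of dimension two for some $L_r$. By Theorem 1, this language is regular exactly when the machine halts. ∎

## References

BERSTEL, J. and L. BOASSON (1997) The set of minimal words of a context-free language is context-free. *Journal of Computer and System Sciences*, **55**:477–488.

BOASSON, L. and M. NIVAT (1980) Adherences of languages. *Journal of Computer and System Sciences*, **20**:285–309.

COLLET, P. and J.-P. ECKMANN (1980) *Iterated Maps on the Interval as Dynamical Systems*. Boston: Birkhäuser.

CRUTCHFIELD, J. P. and K. YOUNG (1990) Computation at the onset of chaos. In *Complexity, Entropy, and the Physics of Information*. Redwood City: Addison-Wesley.

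GRACZYK, J. and G. ŚWIĄTEK (1997) Generic hyperbolicity in the logistic family. *Annals of Mathematics*, **146**:1–52.

JOHNSON, K. C. (1999) Beta-shift dynamical systems and their associated languages. *PhD Thesis*, University of North Carolina.

KANAZAWA, M. (2019) Ogden's lemma, multiple context-free grammars, and the control language hierarchy. *Information and Computation*, **269**.

KANAZAWA, M., G. M. KOBELE, J. MICHAELIS, S. SALVATI, and R. YOSHINAKA (2014) The failure of the strong pumping lemma for multiple context-free languages. *Theory of Computing Systems*, **55**:250–278.

LYUBICH, M. (1997) Dynamics of quadratic polynomials, I–II. *Acta Mathematica*, **178**:185–297.

MILNOR, J. and W. THURSTON (1988) On iterated maps of the interval. In *Dynamical Systems*, Lecture Notes in Mathematics 1342, 465–563. Berlin: Springer.

MINSKY, M. (1967) *Computation: Finite and Infinite Machines*. Englewood Cliffs: Prentice-Hall.

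ROJAS, C. and M. YAMPOLSKY (2026) The computational capacity of the logistic family. arXiv:2611.03028.

SEKI, H. and Y. KATO (2008) On the generative power of multiple context-free grammars and macro grammars. *IEICE Transactions on Information and Systems*, **E91-D**:209–221.

SEKI, H., T. MATSUMURA, M. FUJII, and T. KASAMI (1991) On multiple context-free grammars. *Theoretical Computer Science*, **88**:191–229.

TABOR, W. (2000) Fractal encoding of context free grammars in connectionist networks. *Expert Systems*, **17**(1):41–56.

WANG, Y. and H. XIE (1994) Grammatical complexity of unimodal maps with eventually periodic kneading sequences. *Nonlinearity*, **7**:1419–1436.

WANG, Y., L. YANG, and H. XIE (1999) Complexity of unimodal maps with aperiodic kneading sequences. *Nonlinearity*, **12**:1151–1176.

WEIR, D. J. (1992) A geometric hierarchy beyond context-free languages. *Theoretical Computer Science*, **104**:235–261.

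XIE, H. (1996) *Grammatical Complexity and One-Dimensional Dynamical Systems*. Singapore: World Scientific.
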